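\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Loss}{{\sf L}}
\newcommand{\mmse}{{\sf mmse}}
\newcommand{\wc}{\bm{w}^{\rm cen}}

\title{A Spanning-Tree Law for Distributed Learning Under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast and how accurately a network of $N$ agents can learn when each link carries a prescribed number of bits per iteration. The strategy is unrestricted: it may be nonlinear, randomized and interactive, and it may use network coding. For every undirected topology and every allocation of bit-rates, the answer is governed by the fractional spanning-tree packing number $\tau$ of the network. With exact gradients, the best possible decay of the squared error is $2^{-\tau}$ per iteration. With streaming data and a drifting minimizer, the smallest steady-state loss with respect to the centralized solution scales as $2^{-\tau}$ at high rates. Both laws come from one information inequality. It implies that $N$ agents must exchange $2(N-1)$ bits for each bit of a sum that all of them are to learn. This determines the capacity of all-reduce on every undirected network, and closes the factor of two left open by cut-set bounds in distributed lossy averaging. We then characterize the topologies and allocations that make the best use of a total budget. Finally, we show that at low rates a ring needs $\Theta(\log N)$ times as many bits as a star, whatever the strategy.
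\end{abstract}

\section{Introduction}
Cooperation allows each agent of a network to learn almost as well as a processor that sees all the data~\cite{Sayed}. Cooperation also consumes bits, and many strategies have been designed to save them. Carpentiero, Matta and Sayed~\cite{ACTC} introduced the Adapt-Compress-Then-Combine (ACTC) strategy. They proved that it learns from streaming data under any degree of compression, with a bound on the loss that scales as $2^{-2r}$ for $r$-bit quantizers. They also asked whether there is a limit to compression, and left open how to design the topology and the bit allocation together, and how to trade the number of transmissions against their resolution.

The analysis of one algorithm cannot settle these questions. They call for lower bounds that hold for all strategies, and for strategies that meet those bounds. This article provides both.

\subsection{Distributed Summation and Quantization}
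Work on decentralized learning with compressed messages has mostly analyzed particular recursions~\cite{ACTC,CHOCO,Reisizadeh,Nassif,CompReg}. Reisizadeh {\em et al.}~\cite{Reisizadeh} asked for the fewest bits that sustain a given rate of consensus. Information-theoretic limits have been studied for a single link~\cite{LKH} and for a fusion center~\cite{KH}. The optimization lower bounds in~\cite{TL,KA} hold up to constant factors in the number of bits. Such a factor enters the {\em exponent} of the error, so these bounds do not determine a convergence rate.

The difficulty is already present in the simplest task, where every agent must learn the sum of the agents' inputs. This task is known as {\em all-reduce}. The standard method adds the inputs along a tree and sends the result back, at a cost of $2(N-1)$ bits per bit of the sum. It is optimal among methods that move uncoded partial sums~\cite{PY}. A general code, however, might use a single transmission both to collect one sum and to deliver another.

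The available bounds do not exclude this. A cost of $N-1$ is known to be necessary when one agent wants the sum~\cite{KRU}, and cut-set arguments give $N$ when all agents do. Su and El Gamal~\cite{SuElGamal} met the resulting factor of two in the lossy averaging of Gaussian sources. The same factor separates the bounds for function computation in~\cite{KK} and for all-reduce in~\cite{ZS}. On trees, where each link is a cut, Yang, Grover and Kar~\cite{YGK} showed how quantization errors accumulate and obtained bounds that are tight at high resolution. To our knowledge, the factor of two had not been closed on general networks.

\subsection{Main Contributions}
\noindent{\em --- The cost of a sum.}
Lemma~\ref{lem:key} shows that the costs of collection and delivery add, for every protocol. Theorem~\ref{th:sum} deduces the capacity of all-reduce on every undirected network. The proof of the lemma uses the fact that communication cannot increase the dependence among the parties' inputs. This fact is familiar from secret-key agreement~\cite{CN}, where tree packings also appear~\cite{PIN}. Our step is to apply it {\em conditionally on the sum}.

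\vspace*{4pt}
\noindent{\em --- The optimal convergence rate.}
Theorem~\ref{th:rate} gives the best linear rate of decentralized optimization for every topology and allocation. As in~\cite{ACTC}, only the global cost has to be strongly convex.

\vspace*{4pt}
\noindent{\em --- The steady-state loss.}
Theorem~\ref{th:steady} gives the exact exponent of the compression loss in adaptive learning. For identical agents, a free choice of topology and slow drift, it gives the loss itself within about $3$~dB.

\vspace*{4pt}
\noindent{\em --- Transmissions versus resolution.}
Theorem~\ref{th:ring} shows that a ring pays an unavoidable factor $\log N$ at low rates, and that infrequent messages of $\Theta(\log N)$ bits per entry are optimal there up to a constant. The idea of charging information to geometrically growing distances comes from the coin problem in streaming~\cite{BGW,MultiPass}.

\vspace*{6pt}
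{\bf Notation.} Random quantities are in boldface. Logarithms are in base $2$ unless indicated. Entropy and mutual information are $H$ and $I$. We write $\mmse(\bm x|\cK)=\E\|\bm x-\E[\bm x|\cK]\|^2$, and $|\bm m|$ for the length of a binary string.

\section{Background}
The agents $k=1,\ldots,N$, with $N\geq2$, are the vertices of a connected undirected graph. They estimate a vector in $\mathbb R^M$. Link $e$ has a rate $r_e\geq0$, measured in bits per entry per iteration and counting both directions.

\begin{assumption}[Admissible strategies]\label{as:strategy}
The agents share a source of randomness that is independent of the data. The {\em knowledge} of an agent consists of this randomness, its data so far, and the messages it has received. In each iteration the agents go through a finite list of transmissions, fixed in advance. In a transmission, an agent sends one neighbor a binary string that is an arbitrary measurable function of its knowledge. The string belongs to a prefix-free set determined by the receiver's knowledge. At the end of iteration $i$, agent $k$ computes an estimate $\bm w_{k,i}$ from its knowledge. For every link,
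\begin{equation}\label{eq:rates}
\limsup_{T\to\infty}\frac{\E[\textnormal{bits sent on $e$ in iterations $1,\ldots,T$}]}{MT}\leq r_e.
\end{equation}
\hfill$\square$
\end{assumption}

The prefix-free set may contain only the empty string, so a transmission can be skipped when the receiver knows it will be. The condition only prevents silence from carrying free information. A message sent to several neighbors is charged on each link. Several hops may occur within an iteration, so our lower bounds apply in particular to one-hop strategies such as ACTC.

\subsection{Strength of a Network}
Let $\cP$ be a partition of the agents into $P\geq2$ blocks, and let $r(\cP)$ be the total rate of the links that join different blocks. The {\em strength} of the network is
\begin{equation}\label{eq:tau}
\tau\triangleq\min_{\cP}\frac{r(\cP)}{P-1}.
\end{equation}
It can be computed in polynomial time~\cite{Cunningham}. We assume $\tau>0$. The fractional form of the theorem of Tutte and Nash-Williams~\cite{Tutte,NW} states that there is a probability distribution $\{\lambda_{\cT}\}$ on spanning trees with
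\begin{equation}\label{eq:packing}
\tau\sum_{\cT\ni e}\lambda_{\cT}\leq r_e\qquad\textnormal{for every link $e$}.
\end{equation}
We fix one such distribution, and use only the trees with $\lambda_{\cT}>0$.

\section{The Cost of a Sum}
Given a partition, we regard each block as a single party and ignore the messages inside blocks. Consider then $P\geq 2$ parties with independent inputs $\bm x_1,\ldots,\bm x_P$, who follow a deterministic protocol with messages as in Assumption~\ref{as:strategy}. Let ${\sf B}<\infty$ be the expected total length of the messages, and let $\bm\Pi$ be the list of all of them. Let $\cK_j$ be the final knowledge of party $j$, namely $\bm x_j$ and the messages it received. Put
\[
\bm s=\sum_{j=1}^P\bm x_j,\qquad \bm s_{-j}=\bm s-\bm x_j.
\]

\begin{lemma}[Collection and Delivery]\label{lem:key}
Suppose that the inputs are uniform on a finite abelian group, or that they are identically distributed nondegenerate Gaussian vectors. Then every protocol satisfies
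\begin{equation}\label{eq:key}
\boxed{{\sf B}\geq\sum_{j=1}^P I(\bm s_{-j};\cK_j)+(P-2)\,I(\bm s;\bm\Pi)}
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:key}.\end{IEEEproof}

The sum in \eqref{eq:key} is the usual cut-set bound. The last term nearly doubles it.

\begin{theorem}[Capacity of All-Reduce]\label{th:sum}
Let the agents hold independent uniform elements of an abelian group of size $2^n$, and let each agent output their sum with error probability at most $\varepsilon$. For every partition, the expected number of bits sent between different blocks is at least
\begin{equation}\label{eq:sum}
2(P-1)\big[(1-2\varepsilon)n-2\big].
\end{equation}
Conversely, the sum in $\mathbb Z_2^n$ can be delivered to all agents without error using at most $2nr_e/\tau+O(1)$ bits on each link with $r_e>0$, and none on the others. Hence the network can compute exactly $M\tau/2$ bits of sums per iteration.
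\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:key}.\end{IEEEproof}

\subsection{Insights from Lemma~\ref{lem:key}}
{\em --- Why the costs add.} Take exact summation and measure information in units of one sum. Split each message into the part that informs its receiver about $\bm s$ and a remainder. The first parts total $P$ units. The full transcript reveals every input, so it has $P-1$ units of entropy given $\bm s$. The remainders must supply this entropy, except for what a receiver can predict from its own input. Given $\bm s$, the inputs share only one unit of dependence, and it can be spent only once. The total is therefore at least $P+(P-1)-1$.

{\em --- Lossy averaging.} In~\cite{SuElGamal}, the agents hold independent standard Gaussian sequences, and all of them want the average with mean-square error $D$ per entry. Lemma~\ref{lem:key} shows that the total number of bits per entry is at least
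\begin{equation}\label{eq:SEG}
(N-1)\log\frac{N-1}{N^2D}
\end{equation}
on any topology (see Appendix~\ref{app:key}). The cut-set bound has $N/2$ in place of the leading $N-1$. On a star, sending $b$ bits per entry in each direction gives $N^2D\leq 4^{-b}(2N-3)$, which is within one bit per link of \eqref{eq:SEG}. Thus the factor of two in~\cite{SuElGamal} was slack in the lower bound.

\section{Transient Analysis}
We first remove the gradient noise, to isolate the slowdown that communication causes.

\begin{assumption}[Costs]\label{as:costs}
Agent $k$ knows a cost $J_k$, possibly non-convex, whose Hessian has norm at most $\eta$ and is $\eta'$-Lipschitz. The global cost $J=\sum_kp_kJ_k$ is $\nu$-strongly convex, and its minimizer $w^\star$ lies in $[-1,1]^M$. The weights $p_k>0$ sum to one. The weights and the constants $0<\nu\leq\eta$ and $\eta'$ are known to all agents.\hfill$\square$
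\end{assumption}

Let ${\sf E}_i$ be the supremum of $\E\|\bm w_{k,i}-w^\star\|^2$ over all agents and all such costs. The expectation in \eqref{eq:rates} is likewise replaced by its supremum over the costs.

\begin{theorem}[Optimal Convergence Rate]\label{th:rate}
Under Assumptions~\ref{as:strategy} and~\ref{as:costs}, every strategy satisfies
\begin{equation}
\boxed{\liminf_{i\to\infty}\frac1i\log{\sf E}_i\geq-\tau}
\end{equation}
For every $\gamma>0$, some deterministic strategy satisfies $\limsup_{i\to\infty}\frac1i\log{\sf E}_i\leq-\tau+\gamma$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:rate}.\end{IEEEproof}

The result holds in every dimension. It is asymptotic in $i$: the constants of the costs affect how soon the rate is reached, but not its value.

\subsection{Insights from Theorem~\ref{th:rate}}
Suppose that a total budget $R=\sum_er_e$ is to be allocated. The partition into single agents gives
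\begin{equation}\label{eq:design}
\tau\leq\frac{R}{N-1}.
\end{equation}
Summing \eqref{eq:packing} over the links shows that equality holds if, and only if, the vector $(N-1)r/R$ is a convex combination of indicator vectors of spanning trees. These are exactly the optimal allocations. One may split the budget evenly over one tree. One may also make $r_e$ proportional to the effective resistance of $e$, which is the probability that a uniform spanning tree contains $e$. Every connected topology attains \eqref{eq:design}, so additional links cannot improve the rate under a fixed budget.

\section{Steady-State Analysis}
We now turn to adaptive learning. The minimizer must drift, for otherwise a strategy could remove all error by adapting ever more slowly. We use the classical random-walk model.

\begin{assumption}[Streaming data]\label{as:data}
Agent $k$ observes $\bm d_{k,i}=\bm w^\star_i+\bm v_{k,i}$, where $\bm w_i^\star=\bm w_{i-1}^\star+\bm z_i$. The vectors $\bm v_{k,i}\sim\mathcal N(0,\sigma_k^2I_M)$, $\bm z_i\sim\mathcal N(0,\sigma_z^2I_M)$ and $\bm w_0^\star\sim\mathcal N(0,\mu\bar\sigma^2I_M)$ are all independent. The variances are positive, and $\bar\sigma^2$, $p_k$ and $\mu\in(0,1)$ are defined by
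\[
\frac1{\bar\sigma^2}=\sum_k\frac1{\sigma_k^2},\qquad p_k=\frac{\bar\sigma^2}{\sigma_k^2},\qquad \sigma_z^2=\frac{\mu^2\bar\sigma^2}{1-\mu}.
\]
\hfill$\square$
\end{assumption}

The initial variance puts the centralized Kalman filter in steady state from the start. With $\beta\triangleq1-\mu$ and $\wc_0=0$, this filter is
\begin{equation}\label{eq:cen}
\wc_i=\beta\,\wc_{i-1}+\mu\sum_kp_k\bm d_{k,i}.
\end{equation}
The best centralized strategy is thus a stochastic-gradient recursion with constant step-size $\mu$. Its mean-square-deviation is $\mu\bar\sigma^2$ per entry, and its increments are white with variance $\sigma_z^2$. Since $\wc_i$ is a conditional mean, any strategy satisfies
\[
\E\|\bm w_{k,i}-\bm w_i^\star\|^2=M\mu\bar\sigma^2+\E\|\bm w_{k,i}-\wc_i\|^2.
\]
We define the relative {\em compression loss} of a strategy as
\begin{equation}
\Loss\triangleq\max_k\;\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\frac{\E\|\bm w_{k,i}-\wc_i\|^2}{M\mu\bar\sigma^2},
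\end{equation}
and let $\Loss^\star$ be its infimum over the admissible strategies.

\subsection{Differential Quantization Along Trees}\label{sec:scheme}
Each agent adapts on its own data, starting from zero:
\begin{equation}
\bm y_{k,i}=\beta\,\bm y_{k,i-1}+\mu p_k\bm d_{k,i},\qquad\textnormal{so that}\quad\sum_k\bm y_{k,i}=\wc_i.
\end{equation}
A fraction $\lambda_{\cT}$ of the entries is assigned to tree $\cT$. For those entries, each directed link $k\to l$ of the tree keeps a state $\bm q_{k\to l}$, initially zero and known at both ends. Once every $\Delta$ iterations the agents compute
\begin{equation}\label{eq:scheme}
\begin{cases}
\bm\psi_{k\to l}=\bm y_k+\sum_{j\sim k,\,j\neq l}\bm q_{j\to k},\\
\bm q_{k\to l}\leftarrow\bm q_{k\to l}+\zeta\,\bm Q(\bm\psi_{k\to l}-\bm q_{k\to l}),\\
\bm w_k=\bm y_k+\sum_{j\sim k}\bm q_{j\to k},
\end{cases}
\end{equation}
where $j\sim k$ denotes adjacency in the tree. Each link is updated after the links that feed it, and the estimates are held between updates. The operator $\bm Q$ is an unbiased randomized quantizer, specified together with $\zeta$ in Appendix~\ref{app:steady}. The second line is the compression step of~\cite{ACTC}, and the routing is the tree consensus of~\cite{YGK}. The performance depends on the mean hop count
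\begin{equation}
h\triangleq\max_k\sum_{\cT}\lambda_{\cT}\sum_lp_l\,{\rm dist}_{\cT}(k,l)\leq N-1.
\end{equation}

\begin{theorem}[Compression Loss]\label{th:steady}
Let Assumptions~\ref{as:strategy} and~\ref{as:data} hold. For a partition $\cP$, let $p_{\cP}$ be the smallest total weight of a block. For every $M$ and every $\cP$,
\begin{equation}\label{eq:lower}
\boxed{\Loss^\star\geq\frac{\mu\,(P-1)\,p_{\cP}}{2^{r(\cP)/(P-1)}-\beta^2}}
\qquad\textnormal{and}\qquad
\Loss^\star\geq\frac{\mu/2}{16^{\tau}-\beta^2}.
\end{equation}
Moreover, for every integer $\Delta\geq1$,
\begin{equation}\label{eq:upper}
\boxed{\limsup_{M\to\infty}\Loss^\star\leq\frac\mu\beta\left(\frac{\Delta-1}{2}+\frac{h\,\Delta}{2^{\Delta\tau}-1}\right)}
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:steady}.\end{IEEEproof}

The next result shows that the dependence on the hop count cannot be removed.

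\begin{theorem}[Low Rates on a Ring]\label{th:ring}
Under the same assumptions, let $N\geq17$ agents with equal noise variances form a ring, and let $2\mu\leq\ell\leq1/250$. For every $M$, a strategy with $\Loss\leq\ell$ needs a total rate
\begin{equation}
\sum_er_e\geq\frac{N\mu}{500\,\ell}\,\big\lfloor\log_{16}(N-1)\big\rfloor.
\end{equation}
For large $M$, a total rate of $3N(\mu/\ell)\log(2N+1)$ is sufficient.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ring}.\end{IEEEproof}

\subsection{Insights from Theorems~\ref{th:steady} and~\ref{th:ring}}
In these remarks $\mu\leq1/2$, and the upper bounds refer to the limit of large $M$.

{\em --- High rates.} Take a minimizing partition in \eqref{eq:lower} and $\Delta=1$ in \eqref{eq:upper}. For $\tau\geq1$,
\begin{equation}
\Big(\min_kp_k\Big)\,\mu\,2^{-\tau}\leq\Loss^\star\leq4h\,\mu\,2^{-\tau}.
\end{equation}
The exponent is the same as in Theorem~\ref{th:rate}, so the same allocations optimize both.

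{\em --- Joint design.} Let the agents be identical, let the topology be free, and put $t=R/(N-1)$ for a budget $R$. Use the partition into single agents for the lower bound. For the upper bound use a star, where $h=(2N-3)/N$. The least loss over all topologies, allocations and strategies lies between
\begin{equation}
\frac{N-1}{N}\cdot\frac{\mu}{2^{t}-\beta^2}\qquad\textnormal{and}\qquad\frac{N-1}{N}\cdot\frac{2\mu}{\beta\,(2^{t}-1)}.
\end{equation}
The ratio of these bounds tends to $2$ as $\mu/\min\{1,t\}\to0$, uniformly in $N$.

{\em --- How often to transmit.} The first term in \eqref{eq:upper} is the cost of stale estimates, and the second is the cost of coarse ones. For $\mu\leq\tau\leq1$, the choice $\Delta=\lceil\log(1+2h)/\tau\rceil$ gives
\begin{equation}
\frac{\mu}{34\,\tau}\leq\Loss^\star\leq2\mu\left\lceil\frac{\log(1+2h)}{\tau}\right\rceil.
\end{equation}
On a star, messages of $O(1)$ bits per entry are therefore optimal up to a constant. On a ring, the same choice saves up bits for messages of $\Theta(\log N)$ bits per entry. Theorem~\ref{th:ring} shows that no strategy avoids this logarithmic cost.

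\section{Illustrative Examples}
\subsection{Symmetric Topologies}
Let every link carry $r$ bits per entry in each direction, so that $r_e=2r$. On an edge-transitive graph a uniform spanning tree contains all links with equal probability, and \eqref{eq:design} holds with equality. The following table compares the true exponent with the one that cut-set bounds would permit.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Topology&Exponent $\tau$&Cut-set bound\\\hline
Tree&$2r$&$2r$\\
Ring&$2rN/(N-1)$&$4r$\\
Square torus&$4rN/(N-1)$&$8r$\\
Complete graph&$rN$&$2r(N-1)$\\\hline
\end{tabular}
\end{center}
The scaling $2^{-2r}$ in~\cite{ACTC} was derived for a fixed minimizer, so only its form can be compared with ours. It is the form of the limit on a tree. A well-connected network can do exponentially better by sending different information on different links.

\subsection{One-Way Links}
Our lower bounds apply to directed networks once the rates of opposite links are added. Trees, however, no longer suffice there. Take a hub $o$ and $g$ copies of five agents $a,b,c,d,v$. Each copy has the eleven one-way links listed below, each carrying one bit per round. Let $s'$ be the previous round's sum modulo $2$, and let $u=x_a+x_c+x_v$. The links carry
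\[
\begin{array}{llll}
o\to a:\ s',&o\to c:\ s',&a\to c:\ x_a,&c\to v:\ x_a+x_c,\\
v\to a:\ u,&a\to b:\ u+s',&b\to v:\ u+s',&b\to o:\ u+s'+x_b,\\
v\to d:\ s',&d\to b:\ s',&d\to o:\ x_d.&
\end{array}
\]
All agents learn $s'$ and the hub learns the new sum, so one sum is completed per round.

Suppose instead that each sum is collected along an in-tree and delivered along an out-tree with the same root. In a copy without the root, the in-tree must leave $\{c\}$ and $\{a,c,v\}$, and the out-tree must enter $\{d\}$ and $\{b,d,v\}$. This takes four uses of the three links $c\to v$, $a\to b$ and $v\to d$. The throughput is at most $3g/(4g-4)$, which is less than one for $g\geq5$.

\section{Conclusion}
On every undirected network, the strength $\tau$ fixes the capacity of all-reduce, the best linear convergence rate, and the exponent of the steady-state compression loss. Interaction and network coding improve none of them over a packing of spanning trees.

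Several questions remain open. We have determined the exponent of the steady-state loss, but not its prefactor on a general graph. Our steady-state results concern Gaussian data that are informative in every direction at every agent, and the matching strategy uses large $M$ and several hops per iteration. The exact limits for one-way links, and for wireless broadcast where one transmission reaches many neighbors, are not known to us.

\appendices
\section{Collection of Useful Background Results}\label{app:tools}
In the lower bounds we reveal to all parties a variable $\bm c$ that is independent of their inputs and contains the shared randomness. Given $\bm c$, the protocol is deterministic. All information quantities and estimation errors are then conditional on $\bm c$, which we omit from the notation. We use the following standard facts~\cite{CT}.

\begin{enumerate}
\item[P1)] If $\cK$ includes the receiver's knowledge before a message $\bm m$, then $\E|\bm m|\geq H(\bm m|\cK)$, by Kraft's inequality.
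\item[P2)] Independent inputs remain independent given any initial part $\bm\Pi$ of the transcript. Indeed, each message is a function of one input and of earlier messages, so the inputs that produce a given transcript form a product set. Consequently, any estimate of $\sum_jf_j(\bm x_j)$ from $(\bm x_b,\bm\Pi)$ has mean-square error at least $\sum_{j\neq b}\mmse(f_j(\bm x_j)|\bm\Pi)$.
\item[P3)] If $\bm g\sim\mathcal N(0,VI_n)$, then $I(\bm g;\cK)\geq\frac n2\log\big(nV/\mmse(\bm g|\cK)\big)$.
\item[P4)] The conditional entropy power of an $n$-vector $\bm x$ is $2^{2{\rm h}(\bm x|\cK)/n}/(2\pi e)$, where ${\rm h}$ is differential entropy. It is at most $\mmse(\bm x|\cK)/n$. It is superadditive for sums of vectors that are independent given $\cK$.
\end{enumerate}

We also need the sequential rate-distortion bound (cf.~\cite{TSM}) in the following form.

\begin{lemma}[Sequential Description]\label{lem:seq}
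Let $\bm\xi_0=0$ and $\bm\xi_i=\beta\bm\xi_{i-1}+\bm u_i$, with independent $\bm u_i\sim\mathcal N(0,VI_M)$. Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be such that $\bm u_i$ is independent of $(\bm\xi_{i-1},\mathcal F_{i-1})$. If $\sum_{i\leq T}\mmse(\bm\xi_i|\mathcal F_i)\leq MTD$, then
\[
I(\bm u_1,\ldots,\bm u_T;\mathcal F_T)\geq\frac{MT}{2}\log\Big(\beta^2+\frac VD\Big)+\frac M2\log(1-\beta^2).
\]
\end{lemma}
\begin{IEEEproof}
Assume that the information is finite. Let $N_i$ be the entropy power of $\bm\xi_i$ given $\mathcal F_i$, with $N_0=0$. By the chain rule and P4), the information is at least
\[
\sum_{i=1}^TI(\bm\xi_i;\mathcal F_i|\mathcal F_{i-1})\geq\frac M2\sum_{i=1}^T\log\frac{\beta^2N_{i-1}+V}{N_i}
=\frac M2\sum_{i=1}^T\log\Big(\beta^2+\frac V{N_i}\Big)+\frac M2\log\frac{V}{\beta^2N_T+V}.
\]
Now use $N_T\leq V/(1-\beta^2)$, $\sum_iN_i\leq TD$, and the fact that $x\mapsto\log(\beta^2+V/x)$ is convex and decreasing.
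\end{IEEEproof}

\section{Proofs of Lemma~\ref{lem:key} and Theorem~\ref{th:sum}}\label{app:key}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
Consider a message $\bm m$ from party $a$ to party $b$. Let $\bm\Pi^-$ be the transcript before it, and $\cK_b^-$ the knowledge of $b$ before it. By P2) and P1),
$H(\bm m|\bm\Pi^-)=H(\bm m|\bm\Pi^-,\bm x_b)\leq\E|\bm m|$. Hence $H(\bm\Pi)\leq{\sf B}$, and all the quantities below are finite.

Since $\cK_b^-$ is a function of $(\bm\Pi^-,\bm x_b)$,
\begin{align}
\E|\bm m|&\geq H(\bm m|\cK_b^-)=I(\bm m;\bm s|\cK_b^-)+H(\bm m|\cK_b^-,\bm s)\nonumber\\
&\geq I(\bm m;\bm s|\cK_b^-)+H(\bm m|\bm\Pi^-,\bm s)-I(\bm m;\bm x_b|\bm\Pi^-,\bm s).\label{eq:one}
\end{align}
The message is a function of $(\bm\Pi^-,\bm x_a)$, so $I(\bm m;\bm x_a|\bm\Pi^-,\bm s)=H(\bm m|\bm\Pi^-,\bm s)$. As $a\neq b$ and mutual information is nonnegative,
\begin{equation}\label{eq:two}
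I(\bm m;\bm x_b|\bm\Pi^-,\bm s)\leq\sum_{j=1}^PI(\bm m;\bm x_j|\bm\Pi^-,\bm s)-H(\bm m|\bm\Pi^-,\bm s).
\end{equation}
Insert \eqref{eq:two} in \eqref{eq:one} and sum over all messages. The knowledge of $b$ grows only when $b$ receives a message. By the chain rule, the first terms for receiver $b$ add up to $I(\bm s;\cK_b|\bm x_b)=I(\bm s_{-b};\cK_b)$. Applying the chain rule to the other terms as well,
\begin{equation}\label{eq:three}
{\sf B}\geq\sum_jI(\bm s_{-j};\cK_j)+2H(\bm\Pi|\bm s)-\sum_jI(\bm x_j;\bm\Pi|\bm s).
\end{equation}

The inputs determine $\bm\Pi$, and they are independent both with and without conditioning on $\bm\Pi$. Also, $(\bm x_j,\bm s)$ is equivalent to $(\bm x_j,\bm s_{-j})$. Therefore
\begin{align*}
H(\bm\Pi|\bm s)&=\sum_jI(\bm x_j;\bm\Pi)-I(\bm s;\bm\Pi),\\
I(\bm x_j;\bm\Pi|\bm s)&=I(\bm x_j;\bm\Pi)+I(\bm s_{-j};\bm\Pi)-I(\bm s;\bm\Pi).
\end{align*}
Substituting in \eqref{eq:three},
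\begin{equation}\label{eq:four}
{\sf B}\geq\sum_jI(\bm s_{-j};\cK_j)+(P-2)I(\bm s;\bm\Pi)+\sum_j\big[I(\bm x_j;\bm\Pi)-I(\bm s_{-j};\bm\Pi)\big].
\end{equation}
It remains to show that the last sum is nonnegative. This follows by summing over $j$ the inequality
\begin{equation}\label{eq:five}
I(\bm s_{-j};\bm\Pi)\leq\frac1{P-1}\sum_{l\neq j}I(\bm x_l;\bm\Pi).
\end{equation}
In a group, adding an independent variable does not decrease entropy, so $H(\bm s_{-j}|\bm\Pi)\geq H(\bm x_l|\bm\Pi)$ for each $l\neq j$. Both variables are uniform, which gives \eqref{eq:five}. For Gaussian vectors of dimension $n$, P4) and the inequality of arithmetic and geometric means give
\[
{\rm h}(\bm s_{-j}|\bm\Pi)\geq\frac n2\log(P-1)+\frac1{P-1}\sum_{l\neq j}{\rm h}(\bm x_l|\bm\Pi).
\]
Without conditioning this is an equality, and subtraction gives \eqref{eq:five}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sum}]
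Put in $\bm c$ all inputs except one in each block. Party $j$ can recover $\bm s_{-j}$ with error probability at most $\varepsilon$. With $f=\varepsilon n+1$, P2) and Fano's inequality give
\[
H(\bm s_{-j}|\bm\Pi)=H(\bm s_{-j}|\bm\Pi,\bm x_j)\leq H(\bm s_{-j}|\cK_j)\leq f.
\]
Since $H(\bm x_1|\bm\Pi)\leq H(\bm s_{-2}|\bm\Pi)$, we also have $H(\bm s|\bm\Pi)\leq H(\bm s_{-1}|\bm\Pi)+H(\bm x_1|\bm\Pi)\leq2f$. Lemma~\ref{lem:key} yields ${\sf B}\geq P(n-f)+(P-2)(n-2f)$, which implies \eqref{eq:sum}.

For the second claim, assign $\lambda_{\cT}n+O(1)$ bit positions to tree $\cT$. Add them toward a root and send the result back. Each position uses each link of its tree twice, and \eqref{eq:packing} gives the stated load. The capacity follows by applying \eqref{eq:sum} to a partition attaining \eqref{eq:tau}, with $n\to\infty$ and $\varepsilon\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:SEG}]
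For sequences of length $n$, we have $\mmse(\bm s_{-j}|\cK_j)\leq nN^2D$. Summing the bound in P2) over the receivers gives $(N-1)\mmse(\bm s|\bm\Pi)\leq N\cdot nN^2D$. By P3), each of the $2N-2$ information terms in \eqref{eq:key} is at least $\frac n2\log\frac{N-1}{N^2D}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}
\subsection{Lower Bound}
Suppose that ${\sf E}_i\leq2^{-\tau'i}$ for infinitely many $i$, with $\tau'>0$. Fix $\varepsilon\in(0,1/2)$. For such an $i$, sufficiently large, let $Q=\lfloor\sqrt\varepsilon\,2^{\tau'i/2}/(2N)\rfloor$. Give agent $k$ an independent uniform vector $\bm a_k\in\{0,\ldots,Q-1\}^M$ and the cost
\[
J_k(w)=\frac\nu2\Big\|w-\frac{\bm a_k}{NQp_k}\Big\|^2.
\]
These costs satisfy Assumption~\ref{as:costs}, and their minimizer is $\sum_k\bm a_k/(NQ)$. By Markov's inequality, rounding $NQ\bm w_{k,i}$ recovers $\sum_k\bm a_k$ with error probability at most $4N^2Q^2{\sf E}_i\leq\varepsilon$. Theorem~\ref{th:sum} for the group $\mathbb Z_Q^M$ gives
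\[
Mi\,r(\cP)+o(i)\geq2(P-1)\big[(1-2\varepsilon)M\log Q-2\big]
\]
for every partition. Hence $\tau\geq(1-2\varepsilon)\tau'$, and we let $\varepsilon\to0$.

\subsection{Upper Bound}
We use one primitive. Suppose that the agents hold vectors $g_k$, and that a bound $\|\sum_kg_k\|\leq A$ is known. Each agent rounds $g_k/\alpha$ to an integer vector, and these are added modulo an integer $Q>2A/\alpha+N$. The entries of the integer sum have magnitude at most $A/\alpha+N/2$, so the residues determine them. All agents obtain the same approximation of $\sum_kg_k$, with error at most $\alpha N\sqrt M/2$.

Fix a positive integer $L$, put $\kappa=2^{-L}$, and choose $\rho_0>0$ with $2\eta'\rho_0\leq\kappa\nu/8$. In a start-up phase, the agents approximate $\nabla J$ at all points of a fine grid in $[-1,1]^M$, where $\|\nabla J\|\leq2\eta\sqrt M$. They select the point $w_0$ with the smallest approximate gradient. By strong convexity, $\|w_0-w^\star\|\leq\rho_0$ if the grid and the approximations are fine enough. They then compute a common matrix $G$ with $\|G-\nabla^2J(w_0)\|\leq\kappa\nu/8$. It follows that
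\[
\|G^{-1}\|\leq2/\nu,\qquad\|G-\nabla^2J(w)\|\leq\kappa\nu/4\quad\textnormal{whenever }\|w-w^\star\|\leq\rho_0.
\]
This phase uses a number of bits that is bounded uniformly over the costs, so it does not affect \eqref{eq:rates}.

Suppose that all agents know $w_t$ with $\|w_t-w^\star\|\leq\rho_t\triangleq\kappa^t\rho_0$. Then $\|\nabla J(w_t)\|\leq\eta\rho_t$. The primitive gives a vector $\hat g$ within $\kappa\nu\rho_t/4$ of $\nabla J(w_t)$, and the agents set $w_{t+1}=w_t-G^{-1}\hat g$. Integrating the Hessian from $w^\star$ to $w_t$,
\[
\|w_{t+1}-w^\star\|\leq\frac2\nu\Big(\frac{\kappa\nu}{4}\rho_t+\frac{\kappa\nu}{4}\rho_t\Big)=\rho_{t+1}.
\]

Each step requires only $\log Q\geq L+C$. Here $C$, like the $O(1)$ terms below, does not depend on $L$ or $t$. Choose $Q=\prod_{\cT}Q_{\cT}$, where the $Q_{\cT}$ are powers of fixed distinct primes with $\log Q_{\cT}=\lambda_{\cT}L+O(1)$. Compute the sum modulo $Q_{\cT}$ along tree $\cT$, and combine the results by the Chinese remainder theorem.

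By \eqref{eq:packing}, link $e$ carries at most $2MLr_e/\tau+O(1)$ bits per step, and nothing if $r_e=0$. One step every $2L/\tau+O(1)$ iterations therefore satisfies \eqref{eq:rates}. Each step multiplies the bound on the squared error by $2^{-2L}$. The resulting exponent tends to $\tau$ as $L\to\infty$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:steady}}\label{app:steady}
\subsection{Lower Bounds}
Consider a strategy with finite loss, any $\ell>\Loss$, and a large horizon $T$. For a block $U_j$ of weight $p(U_j)$, let
\[
\bar{\bm v}_{j,i}=\frac1{p(U_j)}\sum_{k\in U_j}p_k\bm v_{k,i}.
\]
This vector has covariance $\bar\sigma^2I_M/p(U_j)$, and it is independent of the differences $\bm v_{k,i}-\bar{\bm v}_{j,i}$ for $k\in U_j$. Enlarging the probability space, write
$\mu\,p(U_j)\,\bar{\bm v}_{j,i}=\bm x_{j,i}+\bm x'_{j,i}$, where the two terms are independent centered Gaussian vectors and $\bm x_{j,i}$ has covariance $VI_M$, with $V=\mu^2\bar\sigma^2p_{\cP}$.

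Put in $\bm c$ the whole trajectory $\bm w^\star$, all the $\bm x'_{j,i}$, and all the differences. Block $j$ is then a party with input $\bm x_j=(\bm x_{j,1},\ldots,\bm x_{j,T})$. These inputs are independent and identically distributed. By \eqref{eq:cen},
\[
\wc_i=\sum_j\bm\xi_{j,i}+\textnormal{a function of }\bm c,\qquad\bm\xi_{j,i}\triangleq\sum_{t\leq i}\beta^{i-t}\bm x_{j,t}.
\]
Hence each party $b$ estimates $\sum_{j\neq b}\bm\xi_{j,i}$ at iteration $i$, with time-averaged error at most $D=\ell\mu\bar\sigma^2$ per entry.

Apply Lemma~\ref{lem:seq} with $\mathcal F_i$ consisting of $\bm x_b$ and the messages received by $b$ up to iteration $i$. The innovation variance is $(P-1)V$, so
\begin{equation}\label{eq:import}
I(\bm s_{-b};\cK_b)\geq\frac{MT}{2}\log\Big(\beta^2+\frac{(P-1)V}{D}\Big)-O(1).
\end{equation}
Next let $\bm\Pi_i$ be the transcript up to iteration $i$. Summing the bound in P2) over $b$ shows that the time average of $\mmse(\sum_j\bm\xi_{j,i}|\bm\Pi_i)$ is at most $MDP/(P-1)$. The innovation variance is now $PV$. Lemma~\ref{lem:seq} therefore bounds $I(\bm s;\bm\Pi_T)$ by the same expression as in \eqref{eq:import}.

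Apply Lemma~\ref{lem:key}, divide by $MT$, and let $T\to\infty$:
\[
r(\cP)\geq(P-1)\log\Big(\beta^2+\frac{\mu(P-1)p_{\cP}}{\ell}\Big).
\]
Letting $\ell$ decrease to $\Loss$ gives the first bound in \eqref{eq:lower}.

For the second bound, take a partition attaining \eqref{eq:tau}. The cuts around its blocks have total rate $2(P-1)\tau$, so one of them has rate at most $2\tau$. One side of that cut has weight at least $1/2$. Repeat the construction above, hiding only a component $\bm x_1$ of that side's noise, with $V=\mu^2\bar\sigma^2/2$. By P1), the expected number of bits received by the other side is at least its information about $\bm x_1$. Lemma~\ref{lem:seq} gives $2\tau\geq\frac12\log(\beta^2+\mu/(2\ell))$, as required.

\subsection{Upper Bound}
{\em Quantizer.} Fix $\tau'\in(0,\tau)$ and set
\[
\omega=\frac1{2^{\Delta\tau'}-1},\qquad\zeta=\frac1{1+\omega}.
\]
For a directed tree link $k\to l$, let $V_{k\to l}$ be $\Delta\sigma_z^2$ times the total weight of the agents on the side of $k$. On this link we want $\bm Q(\bm x)=\bm x+\bm n$, where $\bm n$ is fresh white Gaussian noise of variance $\omega(1+\omega)V_{k\to l}$.

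We use the channel simulation theorem of Li and El Gamal~\cite{SFRL}. With shared randomness, any channel can be simulated exactly by a prefix-free message of expected length at most $I+\log(I+1)+5$, where $I$ is the mutual information between input and output. Each use employs fresh randomness. The system \eqref{eq:scheme} is then linear and Gaussian, and we can analyze one entry at a time.

{\em Comparison with independent random walks.} Let $\bar{\bm v}_i=\sum_kp_k\bm v_{k,i}$. The process $\bm y_k-p_k\wc$ is obtained by passing $\mu p_k(\bm v_k-\bar{\bm v})$ through the filter $1/(1-\beta z)$. These driving sequences are white in time and independent of $\wc$. Their covariance across agents is $\beta\sigma_z^2({\rm diag}(p)-pp^\top)$.

On the unit circle, $|1-\beta z|^2=\mu^2+\beta|1-z|^2$. Thus the filter $(1-z)/(1-\beta z)$, which produces the increments, has squared gain at most $1/\beta$. The increments of $\wc$ are white with variance $\sigma_z^2$. The joint covariance of the increments of the $\bm y_k$, over agents and time, is therefore at most
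\[
\sigma_z^2\big(pp^\top+{\rm diag}(p)-pp^\top\big)\otimes I=\sigma_z^2\,{\rm diag}(p)\otimes I
\]
in the positive semidefinite order.

At the update times, all quantizer inputs and all errors $\wc-\bm w_k$ are linear in these increments and in the quantization noises. Their variances do not decrease if we replace the $\bm y_k$ by independent Gaussian random walks with variance $\Delta p_k\sigma_z^2$ per update. Nor do they decrease if we then start these white inputs in the infinite past. It suffices to analyze this stationary comparison system.

{\em One link.} Suppose that the increments $\bm a_t$ of $\bm\psi_{k\to l}$ are white with variance $V=V_{k\to l}$. The error $\bm e_t=\bm\psi_t-\bm q_t$ and the output increment $\bm b_t=\bm q_t-\bm q_{t-1}$ satisfy
\[
\bm e_t=(1-\zeta)(\bm e_{t-1}+\bm a_t)-\zeta\bm n_t,\qquad\bm b_t=\zeta(\bm e_{t-1}+\bm a_t+\bm n_t).
\]
In the stationary state these equations give
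\[
\E\bm e_t^2=\omega V,\qquad\E(\bm e_{t-1}+\bm a_t)^2=(1+\omega)V,\qquad\E\bm b_t^2=V,\qquad\E[\bm e_t\bm b_t]=0.
\]
Later errors and increments are functions of $\bm e_t$ and of fresh variables. Hence $\bm b$ is white, and $\bm e_t$ is independent of $(\bm b_{t'})_{t'\leq t}$.

{\em The tree.} Orient the tree toward agent $k$, and call the {\em total error} of a link the sum of its own error and those of all links upstream. We argue by induction from the leaves that each link has white output increments of the stated variance, and a total error independent of those increments up to the present.

Different upstream subtrees are independent, so the input increments of a link are white with the required variance. Its own error and its output increments up to time $t$ depend only on its own noise and on its input increments up to $t$. They are therefore independent of the upstream total errors at time $t$. Together with the one-link calculation, this completes the induction, and it shows that the error variances add. At an update time, agent $k$ has error variance
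\[
\omega\sum_{\textnormal{links toward }k}V_{\textnormal{link}}=\omega\Delta\sigma_z^2\sum_lp_l\,{\rm dist}_{\cT}(k,l).
\]
In the actual system, holding an estimate for $j$ iterations adds $j\sigma_z^2$, because future increments of $\wc$ are independent of the past data and quantization noise. Average over $j=0,\ldots,\Delta-1$ and over the entries, and use $\sigma_z^2/(\mu\bar\sigma^2)=\mu/\beta$. As $M\to\infty$, this gives \eqref{eq:upper} with $\tau'$ in place of $\tau$.

{\em Rates.} Each quantizer input has variance at most $(1+\omega)V$. Its mutual information with the output is thus at most $\frac12\log(1+1/\omega)=\Delta\tau'/2$ per entry. Counting both directions, link $e$ carries at most
$M\Delta\tau'\sum_{\cT\ni e}\lambda_{\cT}+O(\log M)$ bits per update on average, and nothing if $r_e=0$. By \eqref{eq:packing}, this satisfies \eqref{eq:rates} for large $M$. Finally, let $\tau'$ increase to $\tau$.\hfill$\blacksquare$

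\section{Proof of Theorem~\ref{th:ring}}\label{app:ring}
For the upper bound, use one spanning path, with $\Delta=\lfloor\beta\ell/\mu\rfloor\geq\ell/(3\mu)$ and rate $\tau=\log(2N+1)/\Delta$ on each of its links. Since $h\leq N$, the right side of \eqref{eq:upper} is less than $\mu\Delta/\beta\leq\ell$. We prove the lower bound in three steps.

{\em Step 1: reduction to a Gaussian sum.} Put the trajectory $\bm w^\star$ in $\bm c$. Let $\sigma^2$ be the common noise variance, and let $\bm x_k=(\bm v_{k,1},\ldots,\bm v_{k,T})/\sigma$. Let $F=(I_T-\beta Z)^{-1}\otimes I_M$, where $Z$ is the lower shift matrix. Up to a function of $\bm c$, the trajectory $\wc$ equals $(\mu\sigma/N)F\bm s$. Every agent can therefore form an estimate $\hat{\bm s}$ with
\begin{equation}\label{eq:ringerr}
\E\|F(\bm s-\hat{\bm s})\|^2\leq NMT\,(\ell+o(1))/\mu.
\end{equation}

Put $\theta=\mu/(250\ell)$, so that $\mu\leq\theta<1$. The matrix $(I_T-\beta Z)(I_T-\beta Z)^\top$ is dominated by the tridiagonal Toeplitz matrix with diagonal $1+\beta^2$ and off-diagonal $-\beta$. The eigenvalues of the latter are
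\[
1+\beta^2-2\beta\cos\frac{\pi j}{T+1}\leq\mu^2+(\pi j/T)^2,\qquad j=1,\ldots,T.
\]
Hence $F^\top F$ has an invariant subspace of dimension $n=M\lfloor\theta T\rfloor$ on which it is at least $1/(11\theta^2)$. Let $\bm g_k\sim\mathcal N(0,I_n)$ be the projection of $\bm x_k$ on this subspace, and put $\bm g_U=\sum_{k\in U}\bm g_k$. By \eqref{eq:ringerr}, and since $11/250<3/64$, for large $T$ every agent estimates $\sum_k\bm g_k$ with mean-square error at most $3Nn/64$.

{\em Step 2: the sum over an arc is known outside it.} For an arc $U$ of $d\leq N-1$ consecutive agents, let $\cO_U$ consist of the inputs outside $U$ and the messages that leave $U$. It determines every message that has an endpoint outside $U$. Put $D_U=\mmse(\bm g_U|\cO_U)$.

Choose $\lfloor(N-1)/d\rfloor\geq N/(2d)$ disjoint arcs of length $d$ as parties, and let the remaining agents form one more party. For each of these arcs, $\cO_U$ determines the transcript between the parties. By P2), with the last party as receiver, their errors $D_U$ sum to at most $3Nn/64$. Averaging over the $N$ rotations of this arrangement,
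\begin{equation}\label{eq:arc}
\frac1N\sum_{|U|=d}D_U\leq\frac{3dn}{32}.
\end{equation}
Suppose that $16$ divides $d$. Let the {\em core} $U^\circ$ be the arc $U$ without its first and last $d/16$ agents. Using $\E[\bm g_U|\cO_U]$ as an estimate of $\bm g_{U^\circ}$ gives $\mmse(\bm g_{U^\circ}|\cO_U)\leq2D_U+dn/4$. By \eqref{eq:arc}, this averages to at most $7dn/16$, which is half of $\E\|\bm g_{U^\circ}\|^2$. P3) and Jensen's inequality yield
\begin{equation}\label{eq:core}
\sum_{|U|=d}I(\bm g_{U^\circ};\cO_U)\geq\frac{Nn}{2}.
\end{equation}

{\em Step 3: different scales need different bits.} Each message $\bm m$ leaves exactly one arc $U_d(\bm m)$ of length $d$. This arc ends at the sender and extends away from the receiver. Let $\cO_U^-$ be the part of $\cO_U$ that consists of the outside inputs and the messages preceding $\bm m$. Define
\[
\Phi_d\triangleq\sum_{\bm m}H\big(\bm m\,\big|\,\cO^-_{U_d(\bm m)}\big).
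\]
The receiver lies outside the arc, so P1) gives $0\leq\Phi_d\leq{\sf B}$, where ${\sf B}$ is the expected total number of bits up to iteration $T$.

Let $U=U_d(\bm m)$ and $U'=U_{d/16}(\bm m)$. Then $U'\subseteq U\setminus U^\circ$, so $\cO^-_{U'}$ determines both $\cO^-_U$ and $\bm g_{U^\circ}$. Hence
\[
H(\bm m|\cO^-_U)-H(\bm m|\cO^-_{U'})\geq I(\bm m;\bm g_{U^\circ}|\cO^-_U).
\]
By the chain rule, the right sides for the messages leaving a fixed arc $U$ add up to $I(\bm g_{U^\circ};\cO_U)$. Summing over the arcs and using \eqref{eq:core}, we get $\Phi_d-\Phi_{d/16}\geq Nn/2$. Adding this over the powers $d=16,16^2,\ldots$ that do not exceed $N-1$,
\[
{\sf B}\geq\frac{Nn}{2}\big\lfloor\log_{16}(N-1)\big\rfloor.
\]
Divide by $MT$ and let $T\to\infty$.\hfill$\blacksquare$

\end{document}
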